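# A Short Coupling Proof of the Sample Complexity of Q-Learning with State–Action Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lyu, Côme, Zhang and Talebi introduced QL-ES, a form of Q-learning that updates a whole class of equivalent state–action pairs from each transition, and bounded its sample complexity in terms of the time needed to visit all classes. We give a short proof of this bound by running the algorithm a second time, on the same data, starting from the optimal Q-function. The two runs approach each other whatever the noise, and the second run stays near its starting point whatever the order of the visits. The only probability inequalities used are those of Hoeffding and Markov. The proof gives explicit constants and saves one logarithmic factor. We also show that the published statement is false as printed: the number of classes inside its logarithms must in general be enlarged, and the logarithms must be kept away from zero. We prove the statement with these two repairs. The first is unnecessary when the transition distributions have supports of bounded size.

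**Keywords:** reinforcement learning; Q-learning; equivalence structure; cover time; coupling

## 1. Introduction

In off-policy reinforcement learning, an agent observes a trajectory of an unknown Markov decision process (MDP) and estimates the optimal Q-function $Q^*$. Q-learning revises one entry of its estimate per transition. In many environments, however, large groups of state–action pairs have the same transition distribution up to a relabeling of the states. One transition then provides a sample for every pair in its group.

The QL-ES algorithm of Lyu et al. [1] uses all these samples. Theorem 1 of [1] asserts that it reaches accuracy $\varepsilon$ in the maximum norm after $\widetilde O\big(t_{\mathrm{cover},\mathcal C}(1-\gamma)^{-5}\varepsilon^{-2}\big)$ steps, where $\gamma$ is the discount factor and $t_{\mathrm{cover},\mathcal C}$ is the time needed to visit every class. The argument there adapts that of Li et al. [2]. It expands the error into products of random matrices and solves the resulting recursive inequality through five lemmas and an intermediate theorem. For two of the lemmas it refers to the proofs in [2].

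Most of that work arises because one recursion has to follow both the decay of the initial error and the accumulation of noise. The two effects can be separated before any estimate is made.

**Contributions.** Let $Q_t$ be the iterates of QL-ES, and let $Q'_t$ be the iterates obtained from the same data with $Q'_0=Q^*$. Our proof rests on two observations.

1. The distance $\|Q_t-Q'_t\|_\infty$ never increases, and it shrinks by a factor $1-\alpha(1-\gamma)$ each time all classes have been visited. Here $\alpha$ is the learning rate.
2. The largest error $m=\max_{t\le T}\|Q'_t-Q^*\|_\infty$ satisfies $m\le\gamma m+\gamma Z$, where $Z$ is a maximum of weighted sums of independent centered variables.

Together they give the bound with one logarithmic factor fewer (Theorem 1).

The statement printed in [1] cannot be proved in full generality, because it has a counterexample (Proposition 1). Corollary 1 proves it after repairs that affect only the logarithms. The ranges of $\varepsilon$, $\delta$ and $\gamma$, the form of the learning rate, and all polynomial factors are those of [1].

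## 2. Related Work

**Equivalence in MDPs.** The equivalence structure used here is due to Asadi et al. [3], who studied model-based learning. QL-ES and the cover time of the classes come from [1]. We know of no other proof of the bound in [1], and of no earlier correction to it.

**Finite-time analysis of Q-learning.** The cover-time bound for ordinary Q-learning is Theorem 2 of [2]. We retain one idea from [1,2] and prove it again below: evaluate the noise at the optimal value function, and apply Hoeffding's inequality along the visit times. Taking a union bound over subsets of a support is a standard device, as in Weissman et al. [4].

Wainwright [5] treats synchronous Q-learning by sandwiching the error with a noise process and two scalar recursions. Chandak [6] subtracts an averaged noise sequence to analyze general contractive stochastic approximation.

The closest argument in structure is that of Peng [7], which also separates initialization from noise. It uses two deterministic Bellman envelopes, two auxiliary fixed-policy runs on the same samples, and separate inductions for the upper and lower bounds. For ordinary Q-learning it yields the sharper horizon factor $(1-\gamma)^{-4}$, in terms of stationary probabilities and hitting times. We do not recover that factor. Our proof has one auxiliary run, treats both signs at once, and needs neither envelopes nor a monotone comparison.

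**Coupling.** Amortila et al. [8] showed that two synchronous runs sharing their samples contract by the factor $1-\alpha(1-\gamma)$. Zhang and Xie [9] coupled asynchronous runs. Both works use the coupling to prove convergence in distribution. Contraction over a sweep of the coordinates is classical in asynchronous dynamic programming [10], and a run started at the solution underlies the bias–variance decomposition of linear stochastic approximation [11]. Our contribution is to note that these ideas, applied directly to the nonlinear update, replace the entire recursive analysis of [1,2].

## 3. Problem Formulation

### 3.1. Discounted Markov Decision Processes

Consider an MDP with a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, transition function $P$, mean rewards $\bar R\in[0,1]^{\mathcal S\times\mathcal A}$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a pair and set
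$$H=\frac1{1-\gamma}.$$
The functions $Q^*$ and $V^*(s)=\max_aQ^*(s,a)$ take values in $[0,H]$ and satisfy the Bellman equation
$$Q^*(x)=\bar R(x)+\gamma\sum_{y\in\mathcal S}P(y|x)V^*(y).$$

### 3.2. The Off-Policy Learning Problem

A fixed behavior policy $\pi_b$ generates a Markov chain $x_t=(s_t,a_t)$, $t\ge0$, through $a_t\sim\pi_b(s_t)$ and $s_{t+1}\sim P(\cdot|x_t)$. The initial state is arbitrary. As in [1], the agent knows $\bar R$. We do not need the uniform ergodicity assumed there.

### 3.3. Similarity and Equivalence Classes

**Definition 1** (Equivalence structure [1,3]). *An equivalence structure is a partition $\mathcal C$ of $\mathcal S\times\mathcal A$ into $C$ classes, together with bijections $\sigma_x:\{1,\dots,S\}\to\mathcal S$, such that each class $c$ has a distribution $p_c$ with*
$$P(\sigma_x(i)\,|\,x)=p_c(i)\qquad\text{for all }x\in c,\ 1\le i\le S.$$

We call the indices $i$ *labels* and write $c(x)$ for the class of $x$. The agent knows the partition and the profile mappings $\sigma_x$, but not the distributions $p_c$. Let $K$ be the largest support size of a transition distribution, and put
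$$N=\min\{SA,\;2^KC\}.$$

## 4. The QL-ES Algorithm

At step $t$, the algorithm reads the label $i_t=\sigma_{x_t}^{-1}(s_{t+1})$. It uses $\sigma_x(i_t)$ as a next state for each $x$ in the current class. Starting from $Q_0=0$, and writing $V_t(s)=\max_aQ_t(s,a)$, it sets
$$
Q_{t+1}(x)=\begin{cases}(1-\alpha)Q_t(x)+\alpha\big(\bar R(x)+\gamma V_t(\sigma_x(i_t))\big),&x\in c(x_t),\\ Q_t(x),&x\notin c(x_t).\end{cases}\tag{1}
$$
In [1] this next state is written $\sigma_x^{-1}(\sigma_{x_t}(s_{t+1}))$, with the profiles read as maps from states to labels. When all classes are singletons, (1) is ordinary asynchronous Q-learning with known rewards.

## 5. Theoretical Guarantee for QL-ES

**Definition 2** (Cover time of the classes [1]). *The cover time $t_{\mathrm{cover},\mathcal C}$ is the least integer $n\ge1$ such that, from every initial pair, $x_0,\dots,x_n$ meets all classes with probability at least $1/2$.*

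We assume it is finite, since otherwise there is nothing to prove. Leaving out an endpoint of the time window can only increase the cover time, so our results hold under those conventions too.

**Theorem 1.** *Let $\delta\in(0,1)$, $\varepsilon\in(0,H]$, $T\ge1$, and $L\ge\log(4NT/\delta)$. Suppose that*
$$
T\ge\frac{16\,t_{\mathrm{cover},\mathcal C}}{(1-\gamma)^5\varepsilon^2}\,L\,\log\frac{4}{(1-\gamma)\varepsilon\delta},\qquad
\alpha=\min\Big\{\frac{(1-\gamma)^4\varepsilon^2}{2\gamma^2L},\frac12\Big\}.\tag{2}
$$
*Then $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability greater than $1-\delta$.*

The proof is in Appendix A, and its two lemmas are proved in Appendix B.

**Comparison with the published statement.** Theorem 1 of [1] claims the same conclusion, for universal constants $\kappa_0,\kappa_1$, under the conditions
$$
T\ge\frac{\kappa_0\,t_{\mathrm{cover},\mathcal C}}{(1-\gamma)^5\varepsilon^2}\log^2\Big(\frac{CT}{\delta}\Big)\log\frac1{(1-\gamma)^2\varepsilon},\qquad
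\alpha=\min\Big\{\frac{\kappa_1(1-\gamma)^4\varepsilon^2}{\gamma^2\log(CT/\delta)},\frac12\Big\}.\tag{3}
$$

**Corollary 1.** *Let $\delta\in(0,1)$ and $\varepsilon\in(0,H]$, and read each logarithm in (3) as $\max\{1,\log(\cdot)\}$. Then (3), with $\kappa_0=16b^2$ and $\kappa_1=1/(2b)$, implies the conclusion of Theorem 1 in each of the following cases:*

*(i) $C$ is replaced by $N$, or by $SA$, inside the logarithms, and $b=3$;*

*(ii) $C$ is kept, and $b\ge K+3$;*

*(iii) $C$ is kept, $N\le CT/\delta$, and $b=4$.*

*In every case the factor $\log\frac1{(1-\gamma)^2\varepsilon}$ may be deleted.*

Case (i) applies to every MDP with universal constants. Case (ii) with $b=7$ covers the RiverSwim and grid-world families of [1] at every size, since $K\le4$ there.

**Necessity of the repairs.** In general one cannot keep both $C$ and universal constants.

**Proposition 1.** *For every $T\ge1$ there are an MDP and a uniformly ergodic behavior chain with*
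$$\gamma=\tfrac12,\qquad C=t_{\mathrm{cover},\mathcal C}=1,\qquad 8^T\le N\le2^{8T},$$
*for which $\|Q_T-Q^*\|_\infty>1/4$ on every trajectory and for every $\alpha\in[0,1]$.*

The proof is in Appendix C. For these parameters and $\varepsilon=1/4$, $\delta=1/2$, the inequality in (3) holds for all large $T$, whatever $\kappa_0$ is. Proposition 1 therefore refutes the printed statement. It also shows that order $\log N$ steps can be necessary, which matches Theorem 1 when the other parameters are fixed.

The gap in [1] is the union bound over classes at the end of its Appendix B.2. Pairs in one class share their labels, but their noise terms involve different functions $V^*\circ\sigma_x$ of those labels. One event per class does not control them all.

**Remark 1.** Truncating the logarithms changes nothing when $T\ge3$ and $\varepsilon\le H^2/e$. Without truncation, (3) admits $T=1$ in two degenerate limits. Take all rewards equal to $1$ and $\varepsilon=1$, so that $Q^*\equiv H$. If $C\ge2$ and $\gamma\to0$, the last logarithm tends to zero, yet a class not visited at step $0$ has error $H>1$. If $C=1$, $\gamma=1/2$ and $\delta\to1$, the first logarithm tends to zero, yet the error is at least $3/2$.

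## 6. Conclusions

Comparing QL-ES with a copy of itself started at $Q^*$ reduces its analysis to a contraction between two runs and one scalar inequality. The resulting bound confirms the main message of [1]: the cover time of the classes replaces that of the pairs. The number of classes alone does not determine the logarithmic factor, and a dependence of order $\log N$ is both sufficient and, in the worst case, necessary. We leave open whether an equally short argument gives the horizon factor $(1-\gamma)^{-4}$.

## Appendix A. Sample Complexity of QL-ES: Proof of Theorem 1

### Appendix A.1. Notations

Let $Q'_t$ follow (1) along the same trajectory as $Q_t$, starting from $Q'_0=Q^*$, and let $V'_t(s)=\max_aQ'_t(s,a)$. Put $\tau=t_{\mathrm{cover},\mathcal C}+1$, and let $\mathcal F_t$ be the $\sigma$-field generated by $x_0,\dots,x_t$. Both $Q_t$ and $Q'_t$ are $\mathcal F_t$-measurable. By the Markov property,
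$$\mathbb P\big(x_t,\dots,x_{t+\tau-1}\text{ meets every class}\;\big|\;\mathcal F_t\big)\ge\tfrac12.\tag{A1}$$
We will use the elementary inequality $|\max_ag(a)-\max_ah(a)|\le\max_a|g(a)-h(a)|$ without further comment.

### Appendix A.2. Proof of Theorem 1

The next two lemmas hold for all $\alpha\in(0,1]$ and $T\ge1$.

**Lemma A1.** $\displaystyle\mathbb E\|Q_T-Q'_T\|_\infty\le H\exp\Big(-\frac{\alpha\lfloor T/\tau\rfloor}{2H}\Big).$

**Lemma A2.** *For every $u>0$,* $\displaystyle\ \mathbb P\big(\|Q'_T-Q^*\|_\infty>u\big)\le2NT\exp\Big(-\frac{2u^2}{\alpha\gamma^2H^4}\Big).$

If $\|Q_T-Q^*\|_\infty>\varepsilon$, then one of the distances in these lemmas exceeds $\varepsilon/2$. Applying Markov's inequality to the first distance gives
$$
\mathbb P\big(\|Q_T-Q^*\|_\infty>\varepsilon\big)\le\frac{2H}{\varepsilon}\exp\Big(-\frac{\alpha\lfloor T/\tau\rfloor}{2H}\Big)+2NT\exp\Big(-\frac{\varepsilon^2}{2\alpha\gamma^2H^4}\Big).\tag{A2}
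$$
By (2), the second term is at most $2NTe^{-L}\le\delta/2$. Since $\varepsilon\le H$, $L\ge1$ and $\tau\le2t_{\mathrm{cover},\mathcal C}$, condition (2) also gives $T\ge\tau$ and
$$
\alpha\ge\frac{\varepsilon^2}{2H^4L},\qquad\Big\lfloor\frac T\tau\Big\rfloor>\frac T{2\tau}\ge\frac{4H^5L}{\varepsilon^2}\log\frac{4H}{\varepsilon\delta}.
$$
Hence the first term is less than $\frac{2H}\varepsilon\cdot\frac{\varepsilon\delta}{4H}=\delta/2$. ∎

### Appendix A.3. Proof of Corollary 1

Let $\ell=\max\{1,\log(nT/\delta)\}$, where $n$ is $N$, $SA$ or $C$ according to the case, and put $L=b\ell$. In cases (i), (ii) and (iii), $\log(NT/\delta)$ is at most $\ell$, $K+\ell$ and $2\ell$, respectively. Since $\log4\le2\ell$, we have $L\ge\log(4NT/\delta)$ in each case.

The learning rates in (2) and (3) now coincide. With or without its last logarithm, (3) gives
$$T\ge16\,t_{\mathrm{cover},\mathcal C}H^5L^2/\varepsilon^2.$$
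In particular $T\ge H/\varepsilon$, so $\log\frac{4H}{\varepsilon\delta}\le\log\frac{4T}\delta\le L$. Thus (2) holds. ∎

## Appendix B. Proofs of Technical Lemmas

### Appendix B.1. Proof of Lemma A1

Let $d_t=\|Q_t-Q'_t\|_\infty$. If $x$ is updated at step $t$, the rewards cancel and
$$|Q_{t+1}(x)-Q'_{t+1}(x)|\le(1-\alpha)d_t+\alpha\gamma d_t=(1-\alpha/H)\,d_t.$$
The other entries do not change, so $d_t$ is nonincreasing.

If $x_t,\dots,x_{t+\tau-1}$ meets every class, then every entry is updated during these steps. Applying the display to the last such update of each entry gives $d_{t+\tau}\le(1-\alpha/H)d_t$. By (A1),
$$\mathbb E[d_{t+\tau}\mid\mathcal F_t]\le\Big(1-\frac\alpha{2H}\Big)d_t\le e^{-\alpha/(2H)}d_t.$$
Iterate this $\lfloor T/\tau\rfloor$ times, and use $d_0\le H$ and $d_T\le d_{\tau\lfloor T/\tau\rfloor}$. ∎

### Appendix B.2. Proof of Lemma A2

For a class $c$, let $t_1<t_2<\cdots$ be its visit times, which are almost surely finite by (A1). For a function $f$ of the label, write $p_cf=\sum_ip_c(i)f(i)$ and
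$$Z_{c,k}(f)=\sum_{j=1}^k\alpha(1-\alpha)^{k-j}\big(f(i_{t_j})-p_cf\big).$$
Let $f_x=V^*\circ\sigma_x$, and let $Z$ be the maximum of $|Z_{c(x),k}(f_x)|$ over all pairs $x$ and all $1\le k\le T$.

*The scalar inequality.* Fix $x\in c$ and $t\le T$, and let $k$ be the number of visits to $c$ before time $t$. Subtract $Q^*(x)=\bar R(x)+\gamma p_cf_x$ from (1) and unroll the $k$ updates of $x$. Since $Q'_0=Q^*$, there is no initial term:
$$Q'_t(x)-Q^*(x)=\gamma\sum_{j=1}^k\alpha(1-\alpha)^{k-j}\,(V'_{t_j}-V^*)\big(\sigma_x(i_{t_j})\big)+\gamma Z_{c,k}(f_x).$$
The weights sum to at most $1$. Therefore $m=\max_{t\le T}\|Q'_t-Q^*\|_\infty$ satisfies $m\le\gamma m+\gamma Z$, that is,
$$m\le\gamma HZ.\tag{A3}$$

*The noise.* The labels $i_{t_1},i_{t_2},\dots$ are independent with law $p_c$. Indeed, the event $\{t_j=t\}$ belongs to $\mathcal F_t$. On this event the earlier labels are determined by $\mathcal F_t$, while $i_t$ has conditional law $p_c$. Summing over $t$ shows that $i_{t_j}$ has law $p_c$ given the earlier labels.

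Hoeffding's inequality [12] states that, for independent variables $X_j$ lying in intervals of lengths $b_j$,
$$\mathbb P\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|>z\Big)\le2\exp\Big(-\frac{2z^2}{\sum_jb_j^2}\Big).$$
Our weights are at most $\alpha$ and sum to at most $1$, so their squares sum to at most $\alpha$. For fixed $c$, $k$ and $f$ with values in $[0,H]$, this gives
$$\mathbb P\big(|Z_{c,k}(f)|>z\big)\le2\exp\Big(-\frac{2z^2}{\alpha H^2}\Big).\tag{A4}$$

By definition, $\{Z>z\}$ is a union of $SA\cdot T$ events of the form in (A4). It is also contained in a union of at most $2^KC\cdot T$ such events. To see this, note that $|Z_{c,k}(f)|$ is convex in $f$ and almost surely depends only on the values of $f$ on the support of $p_c$. Its maximum over the cube $[0,H]^{\operatorname{supp}p_c}$ is therefore attained at one of at most $2^K$ vertices. Taking the smaller count,
$$\mathbb P(Z>z)\le2NT\exp\Big(-\frac{2z^2}{\alpha H^2}\Big).$$
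Set $z=u/(\gamma H)$ and use (A3). ∎

## Appendix C. Proof of Proposition 1

Let $n=8T$, $\mathcal S=\{1,\dots,n\}$, $B=\{1,\dots,T\}$, $\gamma=1/2$, and
$$p(i)=\frac{2i}{n(n+1)},\qquad1\le i\le n.$$
The actions are the $T$-element subsets $a$ of $\{1,\dots,n\}$. For each action, fix a permutation $\sigma_a$ that maps $a$ onto $B$, and set $P(\sigma_a(i)\,|\,s,a)=p(i)$. The reward is $0$ at states in $B$ and $1$ elsewhere.

All pairs form one class, with profiles $\sigma_{s,a}=\sigma_a$, so $C=t_{\mathrm{cover},\mathcal C}=1$. Since $K=8T$ and $A=\binom{8T}{T}\ge8^T$, the bounds on $N$ hold. Under the uniform behavior policy, every transition between pairs has positive probability, so the chain is uniformly ergodic. The numbers $p(i)$ are distinct, so every valid choice of profiles gives the same algorithm.

From any pair, the next state lies in $B$ with probability at most $2T/(n+1)<1/4$. Every reward after the first thus has mean greater than $3/4$, and
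$$Q^*(x)>\frac34\sum_{t\ge1}2^{-t}=\frac34\qquad\text{for all }x.$$

Each entry of $Q_t$ is a convex combination of $0$ and its past targets $\bar R+\frac12V$. By induction, $0\le Q_t\le2$. The targets at states $s\in B$ are then at most $1$, so $V_t(s)\le1$ for all $s\in B$ and all $t$.

On any trajectory, some action $a$ contains all the labels $i_0,\dots,i_{T-1}$. Fix $s\in B$. Every next state used for $(s,a)$ before time $T$ lies in $B$, so all its targets are at most $1/2$. Hence $Q_T(s,a)\le1/2$, and $Q^*(s,a)-Q_T(s,a)>1/4$. ∎
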